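# Diminishing Exploration at Minimal Memory: The Cost of Not Knowing the Number of Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit, the right amount of exploration depends on the number of segments $M$. The diminishing exploration of Li, Hsieh and Huang (2024) attains near-optimal regret and linear running time without knowing $M$. We show that not knowing $M$ has an unavoidable cost in memory, and we determine that cost. Fix the number of arms $K$ and the minimum gap. To guarantee regret $\rho\sqrt{KMT}$ without knowing $M$, a policy needs $\Theta(\log^2T/\log\rho)$ memory states. If $M$ is known, it needs $\Theta(\log T)$. At near-optimal regret, the number of bits therefore doubles, from $(1+o(1))\log_2\log T$ to $(2+o(1))\log_2\log T$. The lower bound holds for all randomized policies, on environments with long segments and large changes. A randomized form of diminishing exploration attains it. If the policy can read a clock for free, the two state complexities become $\Theta(\log T/\log\rho)$ and $\Theta(1)$ for $\rho\ge\log^4T$.

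## 1 Introduction

In a multi-armed bandit, a learner repeatedly plays one of $K$ arms and sees only that arm's reward. In the *piecewise-stationary* version, the reward distributions are constant on $M$ unknown segments of a horizon $T$. An abandoned arm may become the best one unnoticed, so the learner must keep exploring. The optimal regret is of order $\sqrt{KMT}$ up to logarithmic factors, and the exploration rate that attains it depends on $M$.

Li et al. (2024) seek a minimalist algorithm that does not need $M$. They let the exploration rate decay as the inverse square root of the time since the last alarm, and obtain regret $O(\sqrt{KMT\log T})$ in time $O(KT)$. Neither bound leaves much room in its dependence on $T$. Memory leaves far more, and raises two questions. (i) *How small can the learner be?* Their algorithm stores counters and reward windows, which take at least order $\log T$ bits. (ii) *Is adaptation to $M$ free?* Known upper bounds give the same regret with and without $M$, up to logarithms, but the two tasks need not require the same memory.

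Table 1 answers both questions.

| | $M$ known | $M$ unknown |
|---|---|---|
| All memory is counted (Theorem 4.4) | $\Theta(\log T)$ | $\Theta(\log^2T/\log\rho)$ |
| The round number is free (Theorem 5.1) | $\Theta(1)$ | $\Theta(\log T/\log\rho)$ |

*Table 1: States necessary and sufficient for regret $\rho\sqrt{KMT}$, with $K$ and the minimum gap fixed and $\rho\le T^{1/25}$. The first row requires $\rho$ to exceed a constant, and the second requires $\rho\ge\log^4T$. The algorithms of Li et al. use $T^{\Omega(1)}$ states.*

Our key observation is that an adaptive policy must maintain about $\log T/\log\rho$ different exploration rates, and that **these rates cannot share a change detector**. The contributions are as follows.

**A Product Lower Bound.** We assign disjoint sets of states to the different exploration rates, and show that each set contains $\Omega(\log T)$ states. In particular, with the $O(\log T)$ states that suffice for known $M$, adaptation costs a factor $T^{\Omega(1)}$ in regret.

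**A Matching Algorithm.** Diminishing exploration can be run on an approximate counter, with exponentially fewer bits. The resulting regret depends only on the number of best-arm switches. It needs a minimum gap, but no condition on segment lengths or change sizes.

**Robustness to a Clock.** A free clock removes the cost of the detector, but not the cost of adaptation.

### 1.1 Related Work

**Piecewise-Stationary Bandits With a Known Number of Changes.** Regret $\tilde O(\sqrt{MT})$ is attained by passive methods (Garivier and Moulines, 2011) and by methods based on change detection (Cao et al., 2019). Garivier and Moulines also show that little exploration forces a long detection delay. Lemma A.1 is a distributional form of their trade-off.

**Piecewise-Stationary Bandits With an Unknown Number of Changes.** Auer et al. (2019), Wei and Luo (2021), Besson et al. (2022) and Huang et al. (2025) remove the knowledge of $M$. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) pay only for switches of the best arm, and Zhang (2026) treats oblivious adversaries. These works do not need a minimum gap. Their algorithms keep counters or weights that take $\Omega(\log T)$ bits.

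**Learning With Finite Memory.** The closest earlier work is that of Hellman and Cover (1970) and Cover and Hellman (1970), whose model we use. They show that in stationary two-hypothesis problems with bounded likelihood ratios, the best long-run error is exponentially small in the number of states. The entry $\Theta(\log T)$ in Table 1 is a finite-horizon counterpart of their result. Cover (1968, 1969) showed that with a clock, constantly many states give vanishing error. Tsetlin (1961) and Monte and Said (2014) study automata in environments that switch at one given rate. Liau et al. (2018) and Brukhim et al. (2026) give small-space bandit algorithms for static regret. Berg et al. (2023) survey inference with limited memory. We know of no earlier memory lower bound for adapting to the number of changes.

## 2 Problem Formulation

**Environment.** There are $K\ge2$ arms and $T\ge2$ rounds. Rewards lie in $[0,1]$ and are independent across rounds, with distributions fixed in advance. Arm $k$ has mean $\mu_{k,t}$ in round $t$. We assume that in every round the best mean exceeds all other means by at least a known $\Delta\in(0,1/4]$. Li et al. assume a known minimum gap in their Section 5.

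A *segment* is a maximal interval on which all distributions are constant. A *super-segment* is a maximal interval on which the best arm is constant. Their numbers are $M$ and $S\le M$. Logarithms are natural unless a base is shown.

**Finite-State Policies.** An *$m$-state policy* consists of a set $\mathcal X$ of $m$ states, an initial distribution, a map $a:\mathcal X\to\{1,\dots,K\}$ and a transition rule. In state $x$ it plays $a(x)$. It then draws the next state from a distribution that depends only on $x$ and the reward.

The policy may be designed using $T$, $K$ and $\Delta$. Fresh randomness is free, and the memory carried between rounds is $\log_2m$ bits. A randomized choice of arm can be stored in the state, at the cost of a factor $K$ in $m$.

**Regret and Adaptation.** If $A_t$ is the arm played in round $t$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_k\mu_{k,t}-\mu_{A_t,t}\Big).$$
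A policy is *$\rho$-adaptive* if $\mathcal R(T)\le\rho\sqrt{KMT}$ in every environment with $M\le T/\log^2T$. Let $m_{\rm unknown}$ be the least number of states of such a policy.

Let $m_{\rm known}$ be the least $m$ with the following property. For each $M\le T/\log^2T$, some $m$-state policy has regret at most $\rho\sqrt{KMT}$ in every environment with at most $M$ segments.

## 3 The Proposed Framework: Diminishing Exploration by Approximate Counting

### 3.1 Exploration Levels

The policy stores an *incumbent* arm $I$ and a *level* $j$. The level is an approximate counter (Morris, 1978) for the time since the last alarm. Fix $b\ge2$ and put
$$J=1+\lceil\log_b\sqrt T\rceil,\qquad \varepsilon_j=b^{-j}/K\quad(0\le j\le J).$$

> **Algorithm 1.** Start with $I=1$ and $j=0$, and repeat the following steps.
>
> 1. *Idle round.* Play $I$. With probability $\varepsilon_j$, launch a sweep by going to step 2. Otherwise repeat step 1.
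> 2. *Promotion.* If $j<J$, increase $j$ by one with probability $b^{-j}$.
> 3. *Sweep.* For $k=1,\dots,K$, if $k\ne I$, run a duel between $I$ and the challenger $k$. If $k$ wins, set $I\leftarrow k$ and $j\leftarrow0$.

Without alarms, a level $j<J$ lasts $Kb^{2j}$ idle rounds on average. The exploration rate thus follows the inverse square-root schedule of Li et al., rounded to powers of $b$.

When a bound $M$ on the number of segments is known, we use the *one-level version*. It omits step 2 and launches sweeps with probability $\sqrt{M/(KT)}$.

### 3.2 Integrating Change Detectors

A duel acts as the change detector. It takes at least one round and ends with a win or a loss for the challenger.

**Definition 3.1.** Let $0<p\le1$ and $c,H\ge1$. A *$(p,c,H)$-duel* has the following properties, conditionally on the past.

- **(D1)** At any point of the duel, its expected remaining length is at most $H$.
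- **(D2)** Suppose the duel starts in a super-segment whose best arm is the incumbent. Within that super-segment, its expected regret is at most $c$, and the challenger wins with probability at most $T^{-2}$.
- **(D3)** Suppose the duel starts in a super-segment whose best arm is the challenger. The challenger loses within that super-segment with probability at most $1-p$.

Our duels use the following signs. Play $I$ or $k$ with equal probability, and draw a Bernoulli variable whose parameter is the reward. Set $\xi=+1$ if $k$ produced a one or $I$ produced a zero, and $\xi=-1$ otherwise. In round $t$,
$$\mathbb E\,\xi=\mu_{k,t}-\mu_{I,t}.\tag{1}$$

## 4 Regret and Memory Analysis

We first bound the regret for an arbitrary duel. All proofs are in Appendix A.

**Theorem 4.1.** Algorithm 1 with a $(p,c,H)$-duel satisfies
$$\mathcal R(T)\le\underbrace{\frac{7b}{p}\sqrt{KST}}_{(a)}+\underbrace{\frac{13cb}{p}\sqrt{KST}}_{(b)}+\underbrace{\frac{8KHS}{p}}_{(c)}.$$
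The one-level version satisfies $\mathcal R(T)\le(4c\sqrt{KMT}+5KHM)/p$.

Term (a) pays for idle rounds with a suboptimal incumbent. Term (b) pays for exploration. Term (c) pays for the remaining sweep rounds and for the ends of super-segments.

### 4.1 Integration with a Random-Walk Detector

Let $d=1+\lceil\Delta^{-1}\log T\rceil$ and $H=2d/\Delta^2$. The *random-walk duel* starts a counter at $1$ and adds one sign $\xi$ per round. The challenger wins at $d$ and loses at $0$. After any other step, the duel is abandoned with probability $1/H$, which counts as a loss. Detecting changes by repeated sequential tests goes back to Page (1954), and separating the tests by idle periods to Assaf and Ritov (1989).

**Corollary 4.2.** With this duel, Algorithm 1 has at most $2K^2d(J+1)$ states and
$$\mathcal R(T)\le\frac{20b}{\Delta}\sqrt{KST}+\frac{16KdS}{\Delta^3}.$$
The one-level version has at most $2K^2d$ states.

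For $b=2$ and fixed $\Delta$, this bound and $\mathcal R(T)\le T$ give regret $O(\sqrt{KST\log T})$ for every $S$. The memory is $2\log_2\log T+O(\log K)$ bits.

### 4.2 A Matching Lower Bound

The next theorem is our main result.

**Theorem 4.3.** Let $\rho\ge1$, and suppose that
$$\Lambda:=\lceil1400\rho K^{3/2}/\Delta\rceil\le T^{1/24}.$$
Then
$$m_{\rm unknown}\ge\frac{(K-1)\log^2T}{1600\,\Delta\log\Lambda},\qquad m_{\rm known}\ge\frac{(K-1)\log T}{80\,\Delta}.$$

The hard environments have Bernoulli rewards and $S=M$. Each change moves one mean by $2\Delta$. All segment lengths in a given environment lie in $[L,9L]$ for some $L\ge T^{3/4}$. For fixed $K$ and $\Delta$ and large $T$, they therefore satisfy the change-size and segment-length assumptions of Li et al.

**Theorem 4.4.** Fix $K$ and $\Delta$. There is a constant $\rho_0$ such that, for large $T$ and uniformly over $\rho_0\le\rho\le T^{1/25}$,
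$$m_{\rm known}=\Theta(\log T),\qquad m_{\rm unknown}=\Theta\!\left(\frac{\log^2T}{\log\rho}\right).$$

**Discussion.** Equivalently, the best factor $\rho$ attainable with $m$ states and no knowledge of $M$ is
$$\exp\big(\Theta(\log^2T/m)\big),$$
for $m$ between a large multiple of $\log T$ and a small multiple of $\log^2T$.

The lower bound rests on three facts. First, when segments have length about $L$, the wait until the next exploration must be within a factor $\Lambda$ of $\sqrt L$. Second, the policy must retain this scale through many explorations. It therefore stays for a long time in a set of states reserved for that scale. Third, if this set is small, improving one arm cannot alter the dynamics inside it by much, and the policy reacts too slowly.

## 5 Extension to Policies with a Clock

A *clocked* policy may let its arm map and transition rule depend on the round number. Define $m^{\rm clock}_{\rm known}$ and $m^{\rm clock}_{\rm unknown}$ as in Section 2, using clocked policies.

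**Theorem 5.1.** Under the hypothesis of Theorem 4.3,
$$m^{\rm clock}_{\rm unknown}\ge\frac{\log T}{220\log\Lambda}.$$
For fixed $K$ and $\Delta$, large $T$ and $\log^4T\le\rho\le T^{1/25}$,
$$m^{\rm clock}_{\rm known}=\Theta(1),\qquad m^{\rm clock}_{\rm unknown}=\Theta\!\left(\frac{\log T}{\log\rho}\right).$$

The upper bounds use Algorithm 1 with a different duel. In both models, not knowing $M$ multiplies the number of states by $\Theta(\log T/\log\rho)$.

## 6 Concluding Remarks

For fixed $K$ and $\Delta$, diminishing exploration with an approximate counter uses the least possible number of states up to a constant factor. The additional memory it spends on adapting to $M$ is necessary for every policy.

Our bounds do not determine the dependence on $K$: the lower bound is linear in $K$ and the construction is quadratic. The construction also relies on free randomness and a minimum gap. Some dependence on the gap is necessary, by the factor $1/\Delta$ in Theorem 4.3.

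## References

- Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- D. Assaf, Y. Ritov. Dynamic sampling procedures for detecting a change in the drift of Brownian motion: a non-Bayesian model. *Ann. Statist.*, 1989.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.
- L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
- N. Brukhim, N. Cesa-Bianchi, C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
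- Y. Cao, Z. Wen, B. Kveton, Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*, 2019.
- T. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control*, 1968.
- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- T. Cover, M. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inform. Theory*, 1970.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- Y.-H. Huang, A. Gerogiannis, S. Bose, V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291, 2025.
- K.-T. Li, P.-C. Hsieh, Y.-C. Huang. Diminishing exploration: a minimalist approach to piecewise stationary multi-armed bandits. arXiv:2410.05734, 2024.
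- D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
- D. Monte, M. Said. The value of (bounded) memory in a changing world. *Economic Theory*, 2014.
- R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 1978.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- E. Page. Continuous inspection schemes. *Biometrika*, 1954.
- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- M. Tsetlin. On the behavior of finite automata in random media. *Avtomatika i Telemekhanika*, 1961.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A Proof Details

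### A.1 Proofs for Section 4: Upper Bounds

**Proof of Theorem 4.1.** Assign to each sweep the level and the super-segment of the idle round that launched it. We call a sweep

- *wrong* if the incumbent was suboptimal in that idle round;
- *crossing* if it is unfinished at the end of its super-segment;
- *winning* if some challenger wins during it.

An *upset* is a duel that starts and ends in one super-segment and in which the best arm, as incumbent, is defeated.

There are at most $S$ crossing sweeps. There are at most $T$ duels, so by (D2) the expected number of upsets is at most $1$. By (D1), the expected remaining length of a sweep is always at most $KH$.

*Step 1: wrong and winning sweeps.* Let $W$ and $V$ be their numbers. In a wrong sweep, the best arm gets a turn as challenger unless the super-segment ends first. By (D3), conditionally on the launch,
$$\mathbb P(\text{the best arm wins within the super-segment, or the sweep crosses})\ge p.\tag{2}$$
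Two such wins in one super-segment are separated by an upset. So the expected number of wrong sweeps for which the event in (2) occurs is at most $2S+1$. Moreover, every winning sweep is wrong, is crossing, or contains an upset. Hence
$$\mathbb EW\le3S/p,\qquad\mathbb EV+1\le6S/p.\tag{3}$$

*Step 2: regret during sweeps.* Let $Z$ be the number of sweeps. Consider sweep rounds of three kinds: those in wrong sweeps, those after the sweep's super-segment has ended, and those following an upset in the same sweep. Their expected number is at most
$$KH(\mathbb EW+S+1)\le5KHS/p.$$
Every other sweep round is covered by (D2), and a sweep has at most $K$ duels. Let $Y$ count the idle rounds with a suboptimal incumbent. Then
$$\mathcal R(T)\le\mathbb EY+cK\,\mathbb EZ+5KHS/p.\tag{4}$$

In the one-level version with launch probability $\varepsilon$, we have $\varepsilon\,\mathbb EY=\mathbb EW$ and $\mathbb EZ\le\varepsilon T$. Its bound follows from (3) and (4).

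For Algorithm 1, split $Y$ and $Z$ by level into $Y_j$ and $Z_j$, and put $x=b^{-1}\sqrt{S/(KT)}$. Then
$$S/x=Kb^2xT=b\sqrt{KST},\qquad\varepsilon_J<x.$$
We may assume $\varepsilon_0\ge x$, since otherwise $\sqrt{KST}>T$ and the theorem is trivial.

*Step 3: the number of sweeps.* Always $\mathbb EZ_j\le\varepsilon_jT$. For $j<J$, the expected number of promotions from level $j$ is $b^{-j}\mathbb EZ_j$. There are at most $V+1$ such promotions, because any two are separated by a reset. By (3), $\mathbb EZ_j\le6S/(pK\varepsilon_j)$.

Use the first bound when $\varepsilon_j<x$ and the second otherwise. Summing the geometric series gives
$$K\,\mathbb EZ\le2KxT+\frac{12S}{px}\le\frac{13b}{p}\sqrt{KST}.\tag{5}$$

*Step 4: idle rounds.* Since $\sum_j\varepsilon_j\mathbb EY_j=\mathbb EW$,
$$\sum_{j:\,\varepsilon_j\ge x}\mathbb EY_j\le\frac{3S}{px}.\tag{6}$$

Now let $\varepsilon_j<x$, so that $j\ge1$. Discard the last $\lceil2KH/p\rceil$ rounds of every super-segment, at most $3KHS/p$ rounds in total. Let $Y_j'$ be what remains of $Y_j$. By Markov's inequality, a sweep launched in a remaining round crosses with probability at most $p/2$. By (2), the expected number of winning sweeps of level $j$ is therefore at least $(p/2)\varepsilon_j\mathbb EY_j'$.

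Each such sweep resets the level, so each requires its own promotion from level $j-1$. The expected number of these promotions is at most
$$T\varepsilon_{j-1}b^{-(j-1)}=TKb^2\varepsilon_j^2.$$
Thus $\mathbb EY_j'\le2TKb^2\varepsilon_j/p$, and
$$\sum_{j:\,\varepsilon_j<x}\mathbb EY_j\le\frac{4Kb^2xT}{p}+\frac{3KHS}{p}.\tag{7}$$
Substituting (5)–(7) into (4) proves the theorem. ∎

**Proof of Corollary 4.2.** We show that the random-walk duel is a $(\Delta,1,H)$-duel. Abandonment gives (D1). Let $z$ be the counter, stopped when the duel or its initial super-segment ends. Put $\kappa=(1+\Delta)/(1-\Delta)\ge e^{2\Delta}$.

Suppose the incumbent is best. By (1) the drift of $z$ is at most $-\Delta$, so $\kappa^z$ is a supermartingale. The counter reaches $d$ with probability at most $\kappa^{1-d}\le T^{-2}$. The expected regret of a round is half the expected decrease of $z$. Since $z$ starts at $1$ and stays nonnegative, the total is at most $1/2$. This proves (D2).

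Suppose the challenger is best. Then the drift is at least $\Delta$, and $\kappa^{-z}$ is a supermartingale. The counter reaches $0$ with probability at most $1/\kappa\le1-3\Delta/2$. The expected number of steps is at most $d/\Delta$, so abandonment has probability at most $d/(\Delta H)=\Delta/2$. This proves (D3).

An idle state stores $(I,j)$. A duel state also stores $k$, the counter $z\in\{1,\dots,d-1\}$, and which of the two arms is played next. This gives at most $2K^2d$ states per level. ∎

### A.2 Proofs for Section 4: Lower Bounds

Assume the hypothesis of Theorem 4.3. It implies $T^{1/24}\ge\Lambda>10^4$, which justifies the numerical estimates below.

In *configuration $1$*, arm 1 is Bernoulli$(1/2)$ and all other arms are Bernoulli$(1/2-\Delta)$. For $k\ge2$, *configuration $k$* is the same except that arm $k$ is Bernoulli$(1/2+\Delta)$.

For an integer $L\in[T^{3/4},T/5]$, define a random environment *of scale $L$* as follows. It has $N=\lfloor T/(5L)\rfloor$ cycles of $5L$ rounds. Independently for each cycle $i$, draw $U_i$ uniformly from $\{L,\dots,4L-1\}$ and $k_i$ uniformly from $\{2,\dots,K\}$. The cycle uses configuration $1$ for $U_i$ rounds and configuration $k_i$ afterwards. The last segment is extended to round $T$.

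Every realization has $M=2N\le T/\log^2T$ segments, and $T\le10LN$. Call a policy *good at scale $L$* if its regret is at most $\rho\sqrt{2NKT}$ on every realization. A $\rho$-adaptive policy is good at every scale.

We examine the policy through the following experiment. Choose a cycle $i$ and an offset $u\in\{L,\dots,2L-1\}$ uniformly. Run the random environment until cycle $i$ begins, and then run configuration $1$ for $u$ rounds. Call the next round *time $0$*. Let $\mathbb P_k$ be the law obtained by using configuration $k$ from time $0$ on. Define
$$\tau=\min\{t\ge0:A_t\ne1\},\qquad\mathcal T_L=\big(\sqrt L/\Lambda,\ \Lambda\sqrt L\,\big].$$

The first lemma holds for policies with arbitrary memory.

**Lemma A.1 (Waiting time).** If a policy is good at scale $L$, then
$$\sum_{t=0}^{L-1}\mathbb P_k(A_t\ne k)\le\frac{\Lambda\sqrt L}{100}\quad(k\ge2),\qquad\mathbb P_1(\tau\notin\mathcal T_L)\le0.03.$$

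*Proof.* Each suboptimal play costs at least $\Delta$. In a uniformly chosen cycle of the random environment, the expected number of such plays is therefore at most
$$\frac{\rho\sqrt{2NKT}}{N\Delta}\le\frac{\rho\sqrt{20KL}}{\Delta}\le\frac{\Lambda\sqrt L}{300K}.\tag{8}$$

The event $\{U_i<2L,\ k_i=k\}$ has probability $1/(3(K-1))$ and is independent of the earlier cycles. Conditioned on it, the $L$ rounds after the change have the law of times $0,\dots,L-1$ under $\mathbb P_k$. With (8), this proves the first claim.

Next condition on $\{U_i\ge3L\}$, which has probability $1/3$. The first $3L$ rounds of the cycle then use configuration $1$. For fixed $t<L$, time $t$ of the experiment is uniform over $L$ of these rounds. So (8) gives
$$\mathbb P_1(A_t\ne1)\le\frac{\Lambda}{100\sqrt L}.$$
Since $\Lambda\le\sqrt L$, there are at most $2\sqrt L/\Lambda$ integers in $[0,\sqrt L/\Lambda]$. A union bound gives $\mathbb P_1(\tau\le\sqrt L/\Lambda)\le0.02$.

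Only arm 1 is played between time $0$ and time $\tau-1$, so $\tau$ has the same law under $\mathbb P_1$ and $\mathbb P_2$. The first claim gives $\mathbb E_2\min(\tau,L)\le\Lambda\sqrt L/100$. As $\Lambda\sqrt L\le L$, Markov's inequality gives $\mathbb P_1(\tau>\Lambda\sqrt L)\le0.01$. ∎

The second lemma limits how strongly a small set of states can react to a change. It is a version, for killed chains, of the entrywise perturbation bound of O'Cinneide (1993). It plays the role of the likelihood-ratio bound of Hellman and Cover (1970).

For a stochastic matrix $P$ on $\mathcal X$, a set $B\subseteq\mathcal X$ and $\beta\in(0,1)$, let $P_B$ be the restriction of $P$ to $B\times B$, and put $G_P=\sum_{t\ge0}\beta^tP_B^t$.

**Lemma A.2 (Local comparison).** Let $P,Q$ be stochastic matrices with $\gamma^{-1}P\le Q\le\gamma P$ entrywise. If they differ in at most $n$ rows indexed by $B$, then $G_Q\ge\gamma^{-2n}G_P$ entrywise.

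*Proof.* Rows outside $B$ do not matter. By changing one row at a time, it suffices to treat a single row $z\in B$.

The entry $G_P(x,y)$ is the expected number of visits to $y$ by a chain started at $x$. The chain is killed on leaving $B$, and also with probability $1-\beta$ at each step. Let $h(x)$ be its probability of reaching $z$. Let $g(x,y)$ be its expected number of visits to $y$ before it reaches $z$ or is killed. Thus $h(z)=1$ and $g(z,\cdot)=0$, and both vanish for $x\notin B$. Neither depends on row $z$.

By the Markov property,
$$G_P(x,y)=g(x,y)+h(x)G_P(z,y).\tag{9}$$
Conditioning on the first step from $z$ and solving gives
$$G_P(z,y)=\frac{\mathbf 1\{y=z\}+\beta\sum_{x\in\mathcal X}P(z,x)g(x,y)}{\sum_{x\in\mathcal X}P(z,x)\,(1-\beta h(x))}.$$
All coefficients are nonnegative. Replacing $P(z,\cdot)$ by $Q(z,\cdot)$ multiplies the numerator by at least $1/\gamma$ and the denominator by at most $\gamma$. Now apply (9). ∎

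We next define the set of states reserved for a scale. Fix an $m$-state policy. Under configuration $k$, its states $X_0,X_1,\dots$ form a Markov chain with a transition matrix $P_k$, and we let this chain run indefinitely.

Let $\zeta$ be an independent random time with
$$\mathbb P(\zeta\ge t)=\beta^t,\qquad\beta=1-T^{-2/3}.$$
Its law does not depend on $L$. Let $\tau'=\min\{t\ge0:a(X_{\zeta+t})\ne1\}$ be the waiting time measured from $\zeta$. Define
$$B_L=\big\{x\in\mathcal X:\ \text{the }P_1\text{-chain started at }x\text{ has }\mathbb P(\tau'\in\mathcal T_L)>\tfrac12\big\}.$$
The law of $\tau'$ from a given state is the same for all $L$. Hence **disjoint intervals $\mathcal T_L$ give disjoint sets $B_L$**.

**Lemma A.3 (Each scale needs its own detector).** If the policy is good at scale $L$, then for each $k\ge2$ the set $B_L$ contains at least $\log T/(80\Delta)$ states that play arm $k$.

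*Proof.* Let $\sigma$ be the law of the state at the start of the uniformly chosen cycle. Under every $\mathbb P_k$, the state at time $0$ has law
$$\nu=\frac1L\sum_{u=L}^{2L-1}\sigma P_1^u.$$
Shifting this average by $s$ steps replaces at most $s$ of its terms. So $\|\nu P_1^s-\nu\|_{\rm TV}\le s/L$ for all $s\ge0$. By Lemma A.1,
$$\mathbb P_1(\tau'\notin\mathcal T_L)\le0.03+\frac{\mathbb E\zeta}{L}\le0.03+T^{-1/12}\le0.04.\tag{10}$$

Let $\eta=\min\{t\ge0:X_t\notin B_L\}$. Given $\eta\le\zeta$ and the path up to $\eta$, the difference $\zeta-\eta$ has the original law of $\zeta$. Since $X_\eta\notin B_L$, the conditional probability of $\tau'\notin\mathcal T_L$ is at least $1/2$. So (10) implies $\mathbb P_1(\eta\le\zeta)\le0.08$.

Also, $\tau'\in\mathcal T_L$ implies $\tau'>0$, which means $a(X_\zeta)=1$. The event
$$E=\{X_0,\dots,X_\zeta\in B_L\ \text{ and }\ a(X_\zeta)=1\}$$
therefore satisfies
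$$\mathbb P_1(E)\ge0.88>\tfrac12.\tag{11}$$

Under configuration $k$, the event $E$ requires a suboptimal play at time $\zeta$. Each value of $\zeta$ has probability at most $T^{-2/3}$. By Lemma A.1,
$$\mathbb P_k(E)\le T^{-2/3}\,\frac{\Lambda\sqrt L}{100}+\beta^L\le\frac{T^{-1/8}}{100}+e^{-T^{1/12}}\le\frac{T^{-1/8}}2.\tag{12}$$

The matrices $P_1$ and $P_k$ differ only in rows of states that play arm $k$. Each such row mixes the same two distributions, one for each reward, with the weights $1/2\pm\Delta$ interchanged. So Lemma A.2 applies with $B=B_L$ and
$$\gamma=\frac{1+2\Delta}{1-2\Delta}\le e^{5\Delta},\qquad n=|\{x\in B_L:a(x)=k\}|.$$
For $l\in\{1,k\}$,
$$\mathbb P_l(E)=(1-\beta)\sum_{x,y\in B_L,\ a(y)=1}\nu(x)\,G_{P_l}(x,y).$$
Thus $\mathbb P_k(E)\ge e^{-10\Delta n}\,\mathbb P_1(E)$. By (11) and (12), $e^{10\Delta n}\ge T^{1/8}$, which is the claim. ∎

**Proof of Theorem 4.3.** Consider the scales
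$$L_j=\lceil T^{3/4}\rceil\,\Lambda^{4j},\qquad j=0,1,\dots,\Big\lfloor\frac{\log T}{20\log\Lambda}\Big\rfloor.\tag{13}$$
There are at least $\log T/(20\log\Lambda)$ of them, and $L_j\le2T^{3/4+1/5}\le T/5$. Since $\Lambda\sqrt{L_j}=\sqrt{L_{j+1}}/\Lambda$, the intervals $\mathcal T_{L_j}$ are disjoint. So are the sets $B_{L_j}$.

For a $\rho$-adaptive policy, Lemma A.3 shows that each of these sets has at least $(K-1)\log T/(80\Delta)$ states. Multiplying gives the bound on $m_{\rm unknown}$.

For $m_{\rm known}$, take $M=2$ and $L=\lfloor T/5\rfloor$, so that $N=1$. A policy meeting the guarantee for $M=2$ is good at this scale, and Lemma A.3 applies. ∎

**Proof of Theorem 4.4.** If $M\le T/\log^2T$, then $M\log T\le\sqrt{MT}$. By Theorem 4.1 and Corollary 4.2, there is a constant $C=C(K,\Delta)\ge2$ such that Algorithm 1 has regret at most $Cb\sqrt{KMT}$, and its one-level version has regret at most $C\sqrt{KMT}$.

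Take $\rho_0=C^2$ and $b=\sqrt\rho$. Both regrets are then at most $\rho\sqrt{KMT}$. The state bounds follow from $d=O(\log T)$ and $J+1=O(\log T/\log\rho)$.

For large $T$, the condition $\rho\le T^{1/25}$ implies $\Lambda\le T^{1/24}$. Also $\log\Lambda=O(\log\rho)$. Theorem 4.3 now gives the matching lower bounds. ∎

### A.3 Proofs for Section 5

We first construct a clocked duel whose memory does not grow with $T$. It uses unanimous runs, as in Cover (1969). We nest them in the manner of constant-width algorithms for the coin problem (see Brody and Verbin, 2010).

**Lemma A.4 (Clocked duel).** There is a clocked $(1/2,H,H)$-duel with $H=O(\Delta^{-2}\log^3T)$ that uses $O(\Delta^{-2})$ states for each pair of arms.

*Proof.* An *$(h,q)$-amplifier* reads $q$ consecutive blocks of $h$ signs. It outputs the sign of the last unanimous block, or $-1$ if there is none. When the position is given by the clock, six states suffice: two for the current output, times three for the status of the current block.

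Suppose the inputs are independent and each is incorrect with probability at most $\epsilon<1/2$. If the output is incorrect, then either no block is entirely correct, or some block is entirely incorrect and no later block is entirely correct. The error probability is therefore at most
$$e^{-q(1-\epsilon)^h}+\sum_{i\ge0}\epsilon^h\big(1-(1-\epsilon)^h\big)^i=e^{-q(1-\epsilon)^h}+\Big(\frac{\epsilon}{1-\epsilon}\Big)^h.\tag{14}$$

Suppose one of the two arms is best throughout the duel. By (1), each sign $\xi$ points to that arm with probability at least $(1+\Delta)/2$, independently of the others. Put $g=\lceil3\log T\rceil$ and compose three stages, each applied to disjoint groups of inputs.

1. Take majorities of $n_0$ signs, where $n_0$ is the least odd integer with $n_0\ge3/\Delta^2$. By Hoeffding's inequality, the error is at most $1/4$.
2. Apply the amplifier with $h=\lceil\log_3(4g)\rceil$ and $q=\lceil(4/3)^h\log(4g)\rceil$. It reads $O(g)$ inputs. By (14), the error is at most $1/(2g)$.
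3. Apply the amplifier with $h=g$ and $q=2g$. By (14), the error is at most $e^{-g}+(2g-1)^{-g}\le T^{-2}$.

The composition reads a fixed number $n=O(\Delta^{-2}g^3)$ of signs and uses $O(n_0)$ states.

The duel plays the incumbent until the round number is $1$ modulo $n$, and then runs this test. All positions can then be read from the clock. The challenger wins if the output is $+1$.

The duel's length is determined when it starts and is at most $H=2n$, which also bounds its regret. If it ends within its initial super-segment, the error bound above applies. This proves (D1)–(D3). ∎

**Proof of Theorem 5.1.** For the lower bound, fix a $\rho$-adaptive clocked policy with $m$ states, and extend it arbitrarily beyond round $T$. Given a round $t$ and a state $x$, suppose arm 1 pays Bernoulli$(1/2)$ rewards. Let $v_L(t,x)$ be the probability that the wait until another arm is played lies in $\mathcal T_L$. A pair $(t,x)$ can satisfy $v_L(t,x)>1/2$ for at most one of the scales in (13).

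Fix one of these scales. By Lemma A.1, the round and state at time $0$ of the experiment satisfy $\mathbb E\,v_L\ge0.97$. Hence $v_L>1/2$ with probability at least $0.94$. That round is uniform over $NL\ge T/10$ values, so at least $0.094\,T$ pairs $(t,x)$ satisfy $v_L(t,x)>1/2$. Summing over the scales gives
$$mT\ge0.094\,T\cdot\frac{\log T}{20\log\Lambda},$$
which proves the first claim.

For the upper bounds, fix $K$ and $\Delta$ and insert the duel of Lemma A.4 into Theorem 4.1. Algorithm 1 then has $O(J+1)$ states and regret $O(b\log^3T\sqrt{KMT})$. Take $b=\rho^{1/5}$. Since $\log^3T\le\rho^{3/4}$, the policy is $\rho$-adaptive for large $T$, and it has $O(\log T/\log\rho)$ states. This matches the lower bound because $\log\Lambda=O(\log\rho)$.

The one-level version has $O(1)$ states and regret $O(\log^3T\sqrt{KMT})$, which is at most $\rho\sqrt{KMT}$ for large $T$. ∎
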